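# Why Rules Can Be Short: Cyclic Complex-Valued Programs Represent Almost Every Propositional Distribution with Half-Length Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the rules of a probabilistic logic program (PLP) must be. We consider propositional, negation-free PLPs over $n$ variables, without auxiliary variables. To represent almost every distribution, acyclic programs need bodies with $n-1$ atoms, and so does the Broadcast Canonical Form of Buchman and Poole. We show that, with cycles and complex rule probabilities, bodies with $\lfloor n/2\rfloor$ atoms suffice for every $n\ge2$. The least sufficient length is
$$\frac n2-\sqrt{\frac{n\ln n}{2}}+o(\sqrt n).$$
Below this length, almost no distribution can be represented, or even approximated arbitrarily well. With probabilities in $[0,1]$, the same length is the threshold for representing a set of distributions of positive volume. However, some open set of distributions that such programs represent still requires length $n-1$ when probabilities stay in $[0,1]$.

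## 1 INTRODUCTION

Probabilistic logic programs (Sato, 1995; Poole, 1997; De Raedt et al., 2007) describe a distribution by rules that are present or absent independently. In the propositional case their expressiveness is well understood. One orders the variables and encodes each conditional distribution, using either negation or negative probabilities (Buchman & Poole, 2016, 2017a). Cycles play no part in this construction.

Buchman & Poole (2017b) observed that there are $n2^{n-1}$ negation-free rules over $n$ variables, while a distribution has only $2^n-1$ degrees of freedom. They removed the surplus by tying together all rules with the same body. The result is the **Broadcast Canonical Form (BCF)**, which represents almost every distribution when rule probabilities may be complex. Both BCF and the acyclic forms contain rules that mention every variable.

We ask whether the surplus can instead be traded for **shorter rules**. This is not obviously possible. The surplus is only a factor of about $n/2$, and distributions have interactions among all $n$ variables, which no short rule mentions together.

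Table 1 gives the answer. Half-length rules suffice for every $n\ge2$. For large $n$, the threshold is within $o(\sqrt n)$ of the first length at which there are as many rules as degrees of freedom. The saving is in the length of the rules; at least $2^n-1$ parameters are still needed.

**Table 1: Least body length, for $n$ propositional variables**

| Programs | range(P) | Goal | Length |
|---|---|---|---|
| Acyclic, even with $\neg$'s | $\mathbb C$ | almost every distribution | $n-1$ (Prop. 3) |
| BCF | $\mathbb C$ | almost every distribution | $n-1$ (Prop. 3) |
| Cyclic | $\mathbb C$ | almost every distribution | $k^*(n)\le\lfloor n/2\rfloor$ (Thm 2) |
| Cyclic | $\mathbb C$ | almost every distribution | $k^*(n)=\frac n2-\sqrt{\frac{n\ln n}2}+o(\sqrt n)$ (Thm 3) |
| Cyclic | $[0,1]$ | a set of positive volume | $k^*(n)$ (Thm 4) |
| Cyclic, $n\ge3$ | $[0,1]$ | all that $[0,1]$-programs represent | $n-1$ (Thm 4) |

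The closest earlier work is Buchman & Poole (2017b), whose representations use length $n-1$. We know of no earlier bound below $n-1$. Kuželka (2020) used complex weights to make Markov logic networks fully expressive, which is a different model.

Several of our tools come from elsewhere. Geiger et al. (1996) measured the dimension of a graphical model by the rank of a Jacobian. Bounding such ranks by sending parameters to extreme values follows Draisma (2008), Cueto et al. (2010) and Montúfar & Morton (2017); the latter two treat hidden-variable models using Hamming balls. Smolensky (1987) used the fact that one multiplier can halve the degree needed to express functions on the Boolean cube. Our contribution is to obtain such multipliers from the cycles of a PLP, and to arrange $n$ of them almost optimally.

## 2 PROGRAMS

Let $V=\{1,\dots,n\}$ be a set of Boolean variables, with $n\ge2$. An **interpretation** is a vector $x\in\{0,1\}^n$, which we identify with its set of true variables. We write $\mathbf 1$ for the all-true interpretation, and $x_S=\prod_{u\in S}x_u$.

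A **rule** has the form
$$p_{v\leftarrow S}:\quad v\leftarrow\bigwedge_{u\in S}u,\qquad S\subseteq V\setminus\{v\},$$
and its **length** is $|S|$. A PLP keeps each rule independently with its probability, and returns the least model of the rules kept. An absent rule has probability $0$. Repeated rules can be merged, and a rule whose head occurs in its body has no effect.

The probability $\mathrm P(x)$ of an interpretation is a polynomial in the rule probabilities, so it remains defined when they are complex. We call a program **ordinary** if all its rule probabilities are in $[0,1]$.

Let
$$Q_v(x)=\prod_{S\subseteq x\setminus\{v\}}(1-p_{v\leftarrow S}),$$
and let $G(x)$ be the probability that the rules mentioning only variables in $x$ derive all of $x$. Theorem 1 of Buchman & Poole (2017b) states that, for all complex rule probabilities,
$$\mathrm P(x)=G(x)\prod_{v\notin x}Q_v(x),\tag{1}$$
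$$G(x)=1-\sum_{y\subsetneq x}G(y)\prod_{v\in x\setminus y}Q_v(y).\tag{2}$$

Let $\mathcal L_k$ be the language of programs whose rules have length at most $k$. It has
$$N_k=n\sum_{j\le k}\binom{n-1}{j}$$
parameters.

### 2.1 ALMOST-FULL EXPRESSIVENESS

A language is **almost-fully expressive** if the distributions it cannot represent have measure zero in the simplex. Consider the polynomial map
$$\Psi_k:\mathbb C^{N_k}\to\mathbb C^{2^n-1},\qquad p\mapsto(\mathrm P(x))_{x\ne\mathbf 1}.$$
We say $\mathcal L_k$ has **full rank** if the Jacobian of $\Psi_k$ has rank $2^n-1$ at some point.

**Proposition 1.**

1. *If $\mathcal L_k$ has full rank, then complex-valued $\mathcal L_k$ is almost-fully expressive. Moreover, the image of every nonempty open subset of $(0,1)^{N_k}$ has nonempty interior in the simplex.*
2. *Otherwise, the distributions represented by complex-valued $\mathcal L_k$ lie in a closed set of measure zero.*

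*Proof.* We use a standard fact about a polynomial map $\mathbb C^N\to\mathbb C^D$ (Mumford, 1976). If its Jacobian has rank $D$ somewhere, its image contains the complement of the zero set of a nonzero polynomial. Otherwise, its image is contained in such a zero set. These zero sets meet $\mathbb R^D$ in closed sets of measure zero.

For the remaining claim, full rank means that some maximal minor of the Jacobian is a nonzero polynomial. Every nonempty open subset of $(0,1)^{N_k}$ contains a point where this minor does not vanish. Near that point the real map is a submersion, and is therefore open. □

Let $k^*(n)$ be the least $k$ for which $\mathcal L_k$ has full rank. Full rank passes from $\mathcal L_k$ to $\mathcal L_{k+1}$. Thus complex-valued $\mathcal L_k$ represents almost every distribution when $k\ge k^*(n)$. When $k<k^*(n)$, almost every distribution is at a positive distance from all those it represents.

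## 3 LOWER BOUNDS

**Proposition 2.** *We have $N_{k^*(n)}\ge2^n-1$. In particular,*
$$k^*(n)\ge\frac{n-1}2-\sqrt{\frac{n\ln n}2}.$$

*Proof.* The rank of the Jacobian is at most $N_k$. If $w=\frac{n-1}2-k$ exceeds $\sqrt{(n\ln n)/2}$, Hoeffding's inequality gives
$$N_k\le n2^{n-1}e^{-2w^2/(n-1)}<2^{n-1}<2^n-1.\qquad\square$$

The known canonical forms use length $n-1$, and they cannot do better.

**Proposition 3.** *With complex probabilities and length at most $n-2$, each of the following represents only a set of measure zero: acyclic programs, even with negated atoms in bodies; and BCF programs.*

*Proof.* An acyclic program has a variable $v$ that occurs in no body. Suppose it represents a positive distribution. For an assignment $y$ to the other variables, $\mathrm P(\neg v\mid y)$ is the product of $1-p$ over the rules for $v$ whose bodies hold in $y$.

Each body omits one of these $n-1$ variables, so it holds in equally many $y$ of even and of odd size. Hence
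$$\prod_{|y|\text{ even}}\mathrm P(\neg v\mid y)=\prod_{|y|\text{ odd}}\mathrm P(\neg v\mid y).$$
These conditional probabilities can be varied independently, so the constraint has measure zero. There are only $n$ choices of $v$.

BCF has one parameter for each body. Without the bodies of length $n-1$, only $2^n-1-n$ parameters remain. □

## 4 A COVERING CRITERION

We now reduce full rank to a question about covering the cube.

### 4.1 INTERPOLATION

All polynomials on the cube are real and multilinear.

**Definition 1.** *A subset $Y$ of the cube is **$d$-independent** if every real function on $Y$ is the restriction of a polynomial of degree at most $d$. Equivalently, the vectors $e(y)=(y_T)_{|T|\le d}$, for $y\in Y$, are linearly independent.*

The following facts are standard. We include the short proofs.

**Lemma 1.**

1. *Every subset of a Hamming ball of radius $d$ is $d$-independent.*
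2. *Every set with fewer than $2^{d+1}$ points is $d$-independent.*
3. *Every $Y\subseteq\{0,1\}^m$ has a $d$-independent subset of size at least $\rho|Y|$, where $\rho=2^{-m}\sum_{j\le d}\binom mj$.*

*Proof.* **1.** Complementing coordinates preserves degree, so take the center to be $0$. Order the points of the ball by size. The matrix that evaluates the monomials $y_T$ at the points $T$ is triangular with unit diagonal.

**2.** Choose a coordinate that is not constant on the set, and keep the points having its less frequent value, breaking ties arbitrarily. After at most $d$ such steps, one point remains. A product of at most $d$ factors $y_i$ or $1-y_i$ is therefore $1$ at this point and $0$ at all the others. Remove the point and repeat. The resulting evaluation matrix is again triangular.

**3.** A ball of radius $d$ with a uniformly random center contains $\rho|Y|$ points of $Y$ on average. Apply part 1. □

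### 4.2 WHAT CYCLES CONTRIBUTE

By (1), $\log\mathrm P$ is the sum of $\log G$ and a polynomial of degree at most $k+1$. All higher interactions must therefore come from $G$.

In a cyclic program, we can change the rules for $a$ that mention $b$, together with the rules for $b$ that mention $a$, so that the changes cancel in the low-degree part. They need not cancel in $G$. The next theorem confines what remains to a chosen region of the cube.

**Theorem 1.** *Let $k\ge1$. For each $a\in V$, let $\phi_a$ be a polynomial of degree at most $k$ that does not involve $x_a$ and is nonnegative on the cube. Define the **cell***
$$C_a=\{x: x_a=1,\ \phi_a(x)=0\}.$$
*Call $x$ **served** if there are $a<b$ with $x\in C_a$ and $x_b=0$. Let $Z$ be the set of interpretations that are not served.*

*If every $C_a$ is $(k-1)$-independent and $Z$ is $(k+1)$-independent, then $\mathcal L_k$ has full rank.*

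*Proof.* **Step 1: an expansion.** For $\varepsilon>0$ and real parameters $\theta_{v,S}$, set
$$1-p_{v\leftarrow\emptyset}=\varepsilon e^{\theta_{v,\emptyset}},\qquad 1-p_{v\leftarrow S}=e^{\theta_{v,S}}\quad(1\le|S|\le k).$$
Write $\theta_v(x)=\sum_S\theta_{v,S}x_S$. This is an arbitrary polynomial of degree at most $k$ not involving $x_v$, and $Q_v(x)=\varepsilon e^{\theta_v(x)}$.

By (2) and induction, $G(x)$ is a polynomial in $\varepsilon$ whose coefficients are smooth in $\theta$, and whose constant term is $1$. Its linear term comes from the sets $y=x\setminus\{v\}$:
$$G(x)=1-\varepsilon\sum_vx_ve^{\theta_v(x)}+O(\varepsilon^2).$$
For fixed $\theta$ and small $\varepsilon$, all $\mathrm P(x)$ are therefore positive.

Let $\mathcal H$ be the space of real functions on $\{0,1\}^n\setminus\{\mathbf 1\}$. A direction in parameter space is a tuple $g=(g_v)$ of polynomials of degree at most $k$, with $g_v$ not involving $x_v$. By (1), the derivative of $\log\mathrm P\in\mathcal H$ with respect to $\theta$ is the linear map
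$$L_\varepsilon=A-\varepsilon B+O(\varepsilon^2),$$
where
$$(Ag)(x)=\sum_v(1-x_v)g_v(x),\qquad(Bg)(x)=\sum_vx_ve^{\theta_v(x)}g_v(x).$$
By the chain rule, it suffices to find $\theta$ and $\varepsilon$ for which $L_\varepsilon$ is onto.

**Step 2: a sufficient condition.** Suppose that, for some $\theta$,
$$\operatorname{im}A+B(\ker A)=\mathcal H.\tag{3}$$
Choose a basis of $\mathcal H$ made of vectors $Ag$ and of vectors $Bg'$ with $Ag'=0$. As $\varepsilon\to0$, we have $L_\varepsilon g\to Ag$ and $-\varepsilon^{-1}L_\varepsilon g'\to Bg'$. Being a basis is an open condition, so $L_\varepsilon$ is onto for small $\varepsilon>0$. It remains to arrange (3).

**Step 3: the unserved interpretations.** A polynomial of degree at most $k+1$ that vanishes at $\mathbf 1$ is a linear combination of the products $\prod_{v\in T}(1-x_v)$ with $1\le|T|\le k+1$. Each such product is in $\operatorname{im}A$.

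The set $Z$ contains $\mathbf 1$ and is $(k+1)$-independent. Hence, for each $z\in Z\setminus\{\mathbf 1\}$, some $h_z\in\operatorname{im}A$ equals $1$ at $z$ and $0$ on the rest of $Z$. The functions $h_z$, together with the indicator functions $\delta_w$ of the served interpretations $w$, form a basis of $\mathcal H$.

**Step 4: the served interpretations.** For $t>0$, take
$$\theta_v=-t\,(v+\phi_v),$$
where $v$ is read as an integer.

Let $w$ be served by $a<b$. Choose a polynomial of degree at most $k-1$ that is $1$ at $w$ and $0$ on the rest of $C_a$. Substitute $x_a=1$ and $x_b=0$ into it, and call the result $f$. Put
$$g_a=(1-x_b)f,\qquad g_b=-(1-x_a)f,$$
and $g_v=0$ for all other $v$. This is a valid direction, and $Ag=0$. Moreover,
$$e^{ta}(Bg)(x)=f(x)\Big[x_a(1-x_b)e^{-t\phi_a(x)}-x_b(1-x_a)e^{-t(b-a+\phi_b(x))}\Big].$$
As $t\to\infty$, the bracket tends to the indicator of $C_a\cap\{x_b=0\}$. The whole expression thus tends to $\delta_w$.

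For large $t$, we may therefore replace every $\delta_w$ in the basis of Step 3 by an element of $B(\ker A)$ and still have a basis. This proves (3). □

## 5 HALF-LENGTH RULES

The simplest use of Theorem 1 lets the cells serve the lower half of the cube, and leaves the upper half in $Z$.

**Theorem 2.** *For every $n\ge2$, complex-valued PLPs with rules of length at most $\lfloor n/2\rfloor$ are almost-fully expressive.*

*Proof.* Let $k=\lfloor n/2\rfloor$ and
$$\phi_a=\sum_{S\subseteq V\setminus\{a\},\ |S|=k}x_S.$$
Then $C_a=\{x:x_a=1,\ |x|\le k\}$. This cell lies in the ball of radius $k-1$ around $\{a\}$, so it is $(k-1)$-independent.

An unserved $x$ either has $|x|>k$, or has no $1$ before a $0$. Put $\ell=n-k$, so that $\ell\le k+1$, and describe $x$ by its set $F$ of false variables. There are two possibilities:

- $|F|<\ell$. Assign to $x$ the set $T=F$.
- $F=\{1,\dots,j\}$ with $j\ge\ell$. Assign to $x$ the set $T=\{1,\dots,\ell-1\}\cup\{j\}$.

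The polynomial $\prod_{v\in T}(1-x_v)$ has degree at most $k+1$, and equals $1$ at $x$. It vanishes at every other point of $Z$ that has at most $|F|$ false variables. Ordering $Z$ by the number of false variables gives a triangular evaluation matrix, so $Z$ is $(k+1)$-independent. Apply Theorem 1 and Proposition 1. □

**Example 1.** *For $n=3$, three facts and the six rules $a\leftarrow b$ represent almost every distribution, with complex probabilities. No rule mentions all three variables. In the proof, the cells serve $100$ and $010$, and quadratic polynomials interpolate on the other six interpretations.*

*For $n=5$, length $2$ suffices, while $N_1=25<31$. Thus $k^*(3)=1$ and $k^*(5)=2$. Acyclic programs need lengths $2$ and $4$.*

## 6 THE THRESHOLD

To approach Proposition 2, all cells must contribute. Hamming balls are not enough for this: by Spencer's (1985) discrepancy theorem, $n$ balls can cover the cube only if their radius is at least $n/2-O(\sqrt n)$.

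We use matroid partition to find better cells. These cells must also be zero sets of nonnegative polynomials of degree below $n/2$. We achieve this by splitting the variables into five blocks, and testing membership on two blocks at a time.

### 6.1 PARTITIONING ONE BLOCK

We need the matroid partition theorem (Edmonds & Fulkerson, 1965). Given matroids on a finite set $U$, with rank functions $r_1,\dots,r_s$, the set $U$ can be partitioned into $U_1,\dots,U_s$, with $U_i$ independent in the $i$-th matroid, if and only if
$$|W|\le\sum_ir_i(W)\qquad\text{for all }W\subseteq U.$$

Fix $m\ge1$ and $d\ge0$, and let
$$\rho=2^{-m}\sum_{j\le d}\binom mj,\qquad K=\lceil1/\rho\rceil,\qquad[K]=\{1,\dots,K\}.$$
Call $y\in\{0,1\}^m$ **rich** if $|y|\ge K^5$, and **poor** otherwise.

**Lemma 2.**

1. *There is a coloring $c:\{0,1\}^m\to[K]$ whose color classes are $d$-independent.*
2. *For $a=1,\dots,m$, there are $d$-independent sets $Y_a\subseteq\{y:y_a=1\}$ and maps $\tau_a:Y_a\to[K]^4$ with the following property. For every rich $y$ and every $\tau\in[K]^4$, some $a$ has $y\in Y_a$ and $\tau_a(y)=\tau$.*

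*Proof.* Let $r(Y)$ be the rank of $\{e(y):y\in Y\}$. By Lemma 1(3), $r(Y)\ge\rho|Y|$.

**1.** We have $Kr(Y)\ge|Y|$ for all $Y$. Apply the partition theorem to $K$ copies of this matroid.

**2.** Let $U$ consist of the pairs $(y,\tau)$ with $y$ rich and $\tau\in[K]^4$. In the $a$-th matroid, represent $(y,\tau)$ by the vector $y_a\,e(y)$. If $W\subseteq U$ has projection $Y$ on the first coordinate, then
$$\sum_ar_a(W)=\sum_ar(\{y\in Y:y_a=1\})\ge\rho\sum_{y\in Y}|y|\ge\rho K^5|Y|\ge K^4|Y|\ge|W|.$$
So $U$ is partitioned into sets $U_a$, each independent in its own matroid.

An independent set contains neither a zero vector nor a repeated vector. Hence each $y$ occurs at most once in $U_a$, and only if $y_a=1$. Thus $U_a$ is the graph of a map $\tau_a$ on a $d$-independent set $Y_a$. □

### 6.2 FIVE BLOCKS

**Proposition 4.** *Let $m=\lfloor n/5\rfloor\ge1$, and suppose $d$ is such that $K^5\le m/25$. Then*
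$$k^*(n)\le\max(2m+3,\ 5d+5).$$

*Proof.* Let $k$ be this maximum. Divide the first $5m$ variables into five consecutive blocks of size $m$, and write $x^1,\dots,x^5$ for the corresponding parts of $x$. At most four variables are left over. For these we take $\phi_a=1$, so their cells are empty.

**The cells.** Let $a$ be a variable in block $j$, and let $Y_a,\tau_a$ be the objects that Lemma 2 gives for its position in the block. Define
$$C_a=\big\{x:\ x^j\in Y_a,\ \ (c(x^i))_{i\ne j}=\tau_a(x^j)\big\}.$$
For each $i\ne j$, consider the test: "$x^j\in Y_a$, and $c(x^i)$ is the entry of $\tau_a(x^j)$ for block $i$." Let $\phi_a(x)$ be the number of these four tests that fail after $x_a$ is set to $1$.

Each test reads at most $2m$ variables, so $\phi_a$ has degree at most $2m\le k$. It is nonnegative, does not involve $x_a$, and defines the cell $C_a$.

**The cells are independent.** Given $w\in C_a$, multiply the following polynomials:

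- one of degree at most $d$ in block $j$, equal to $1$ at $w^j$ and $0$ on the rest of $Y_a$;
- for each $i\ne j$, one of degree at most $d$ in block $i$, equal to $1$ at $w^i$ and $0$ on the rest of its color class;
- the indicator that the leftover variables agree with $w$.

The product has degree at most $5d+4\le k-1$, and equals $1$ at $w$. Suppose it is nonzero at $x\in C_a$. The first factor forces $x^j=w^j$. By the definition of $C_a$, the other blocks of $x$ then have the same colors as those of $w$. The remaining factors force $x=w$. So $C_a$ is $(k-1)$-independent.

**Few interpretations are unserved.** If $x^j$ is rich, Lemma 2(2) places $x$ in the cell of some variable of block $j$. It follows that an unserved $x$ either has no rich block, or has only $1$'s after its first rich block.

Let $s$ be the number of poor patterns. With $H$ the binary entropy function,
$$s\le\sum_{i\le m/25}\binom mi\le2^{H(1/25)m}\le2^{m/4}.$$
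Therefore
$$|Z|\le16s^5+\sum_{j=1}^5s^{j-1}2^m\le21\cdot2^{2m}<2^{k+2}.$$
By Lemma 1(2), $Z$ is $(k+1)$-independent. Theorem 1 now applies. □

**Theorem 3.** *The least length at which complex-valued propositional PLPs are almost-fully expressive is*
$$k^*(n)=\frac n2-\sqrt{\frac{n\ln n}2}+O\!\left(\sqrt{\frac n{\ln n}}\,\ln\ln n\right).$$

*Proof.* Proposition 2 gives the lower bound. For the upper bound, let $n$ be large and $m=\lfloor n/5\rfloor$. Define $u>0$ and $d$ by
$$\frac{2u^2}m=\frac{\ln m}5-\ln\ln m,\qquad d=\Big\lceil\frac m2-u\Big\rceil.$$

The local de Moivre–Laplace theorem (Feller, 1968, Chapter VII) gives
$$2^{-m}\binom mj\sim\sqrt{\frac2{\pi m}}\;e^{-2(m/2-j)^2/m},$$
uniformly for $|m/2-j|\le\sqrt{m\ln m}$. Sum this over the integers $j$ with
$$u\le m/2-j\le u+\sqrt{m/\ln m}.$$
All of them satisfy $j\le d$, and for each the exponent is $-2u^2/m+O(1)$. Hence, for an absolute constant $\gamma>0$,
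$$\rho\ge\gamma\,\frac{e^{-2u^2/m}}{\sqrt{\ln m}}=\gamma\,m^{-1/5}\sqrt{\ln m}.$$
Thus $K^5=O\big(m/(\ln m)^{5/2}\big)$, which is at most $m/25$ for large $n$.

Since $u=o(m)$, we also have $5d+5\ge2m+3$ for large $n$. Proposition 4 gives
$$k^*(n)\le5d+5\le\frac n2-5u+10.$$
Finally,
$$5u=\sqrt{\frac{5m\ln m}2}\;\sqrt{1-\frac{5\ln\ln m}{\ln m}}=\sqrt{\frac{n\ln n}2}-O\!\left(\sqrt{\frac n{\ln n}}\,\ln\ln n\right).\qquad\square$$

## 7 CANONICAL FORMS AND ORDINARY PROBABILITIES

One purpose of BCF is to avoid redundant parameters, so that a distribution has only finitely many representations. This is compatible with rules of optimal length.

**Proposition 5.** *Among the rules of length at most $k^*(n)$, one can choose $2^n-1$ free rules, and fix the probabilities of all the others in $(0,1)$, with the following property. Almost every distribution is represented by a finite, nonzero number of complex assignments to the free rules.*

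*Proof.* Let $k=k^*(n)$. Choose a maximal minor of the Jacobian of $\Psi_k$, and a point of $(0,1)^{N_k}$ where it does not vanish. Let the rules indexing its columns be free, and fix the other rules at this point.

We obtain a polynomial map $\mathbb C^{2^n-1}\to\mathbb C^{2^n-1}$ whose Jacobian determinant is not identically zero. Outside the zero set of a nonzero polynomial, such a map has finite nonempty fibers (Mumford, 1976). □

Ordinary programs have the same threshold for dimension. They cannot, however, always be shortened.

**Theorem 4.**

1. *The ordinary programs in $\mathcal L_k$ represent a set of positive volume if and only if $k\ge k^*(n)$.*
2. *For $n\ge3$, there is a nonempty open set of distributions, each of which is represented by an ordinary program, but by no ordinary program in $\mathcal L_{n-2}$.*

*Proof.* **1.** This follows from Proposition 1.

**2.** Let $R^\star$ contain every fact with probability $\frac12$, and every rule of length $n-1$ with probability $1$. Its distribution $\mathrm P^\star$ is positive on interpretations of size at most $n-2$, and zero on those of size $n-1$.

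Suppose an ordinary program in $\mathcal L_{n-2}$ represents $\mathrm P^\star$. Every singleton has positive probability, so every fact has positive probability. Therefore
$$G(x)\ge\prod_{v\in x}p_{v\leftarrow\emptyset}>0\qquad\text{for all }x.$$
Fix $v$. Since $\mathrm P^\star(V\setminus\{v\})=0$, (1) forces $Q_v(V\setminus\{v\})=0$. So some rule $v\leftarrow S$ with $|S|\le n-2$ has probability $1$. Then (1) gives $\mathrm P^\star(S)=0$, a contradiction.

The distributions of ordinary programs in $\mathcal L_{n-2}$ form a compact set. Hence they miss an open neighborhood $\mathcal U$ of $\mathrm P^\star$. The points of $(0,1)^{N_{n-1}}$ that map into $\mathcal U$ form an open set. This set is nonempty, because it contains the points close to the parameters of $R^\star$. Since $\mathcal L_{n-1}$ has full rank, Proposition 1 shows that its image has nonempty interior. □

Almost every distribution in this open set has a complex representation of length $k^*(n)$. Complex probabilities can therefore shorten rules even for distributions that need only ordinary probabilities.

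## 8 CONCLUSIONS

The surplus parameters of a propositional PLP can be put to use. With cycles and complex probabilities, they reduce the body length needed for almost every distribution from $n-1$ to at most $\lfloor n/2\rfloor$. For large $n$, parameter counting predicts the threshold to within $o(\sqrt n)$. Acyclic programs cannot obtain this saving, and BCF gives it up by tying its weights.

Our proofs show that short representations exist. They do not give a solver that finds the parameters one equation at a time, as BCF does.

Several questions remain open. Is $k^*(n)$ always exactly the least $k$ with $N_k\ge2^n-1$? What length is needed for almost-full expressiveness when probabilities are real but may be negative? Finally, relational programs without constants over a single unary predicate have one parameter per length, so they cannot be shortened. For which richer vocabularies does the saving return?
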